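# Exact convergence conditions for a probabilistic minimax method with general constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Godonoaga and Balan for constrained minimax problems samples the inner variables, stores the best probes, and switches between objective and constraint according to a tolerance $\tau_k$. Let its steps $\rho_k$ have order $k^{-\alpha}$, $1/2<\alpha\le1$, let $\tau_k$ tend monotonically to zero, and let the number of constraint probes per iteration be bounded. We prove that the iterates approach the optimal set of every feasible convex problem with probability 1 if and only if
$$\sum_r\Big(\sum_{2^{2^r}\le k<2^{2^{r+1}}}\rho_k\tau_k\Big)^{1/2}=\infty .$$
This is strictly weaker than the usual condition $\sum\rho_k\tau_k=\infty$. For problems with a Slater point, arbitrary vanishing nonsummable steps and arbitrary vanishing tolerances, we find the necessary and sufficient condition on the number of probes. Both results extend to weakly convex objectives, with stationary points in place of minimizers, provided the set of stationary values contains no interval.

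**Mathematics subject classification:** 90C15, 90C25, 90C34, 90C47.

**Keywords and phrases:** Minimax problems, switching subgradient method, random probes, convergence with probability 1, self-contracted sequences.

We study the problem
$$F(x)=\max_{y\in Y_f}f(x,y)\to\min,\qquad \Phi(x)=\max_{y\in Y_\varphi}\varphi(x,y)\le0,\qquad x\in X. \tag{1}$$
Here $X\subset E^m$ is compact and convex, and $Y_f,Y_\varphi$ are compact subsets of Euclidean spaces. For $x$ in an open convex neighbourhood of $X$, the functions $f,\varphi$ are jointly continuous, and $\varphi(x,y)$ and $f(x,y)+\frac\mu2\|x\|^2$ are convex in $x$, for some $\mu\ge0$. The feasible set $K$ is nonempty. The sets $Y_f,Y_\varphi$ carry probability laws $P_f,P_\varphi$ of full support.

Put
$$X^*=\Big\{x\in K:\ F(z)\ge F(x)-\tfrac\mu2\|z-x\|^2\ \text{ for all } z\in K\Big\}. \tag{2}$$
This is the set of stationary points of $F$ on $K$. We call the problem *admissible* if $F(X^*)$ contains no interval, and *convex* if $\mu=0$. For a convex problem $X^*$ is the optimal set, so the problem is admissible. This is the case treated in [1]. A *Slater point* is a point $z\in X$ with $\Phi(z)<0$.

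## 1 Method description

The method of [1] starts from any $x^0\in X$. Iteration $k$ consists of four operations.

**(A1)** Draw $m_k\ge1$ probes from $P_f$ and $l_k\ge1$ probes from $P_\varphi$, independently of each other and of the past.

**(A2)** Store a maximizer $y_f^k$ of $f(x^k,\cdot)$ among the new probes and $y_f^{k-1}$ (if $k>0$). Define $y_\varphi^k$ in the same way. The *estimators* are $f_k=f(x^k,y_f^k)$ and $\varphi_k=\varphi(x^k,y_\varphi^k)$.

**(A3)** If $\varphi_k\le\tau_k$, take $g^k\in\partial_xf(x^k,y_f^k)$; this is an *objective step*. Otherwise take $g^k\in\partial_x\varphi(x^k,y_\varphi^k)$; this is a *constraint step*.

**(A4)** Let $x^{k+1}$ be the projection of $x^k-\rho_kg^k/\|g^k\|$ on $X$. If $g^k=0$, let $x^{k+1}=x^k$.

Ties and subgradients may be chosen by any measurable rule. The parameters are deterministic, and throughout
$$\rho_k>0,\quad\rho_k\to0,\quad\sum\rho_k=\infty,\quad\tau_k\ge0,\quad\tau_k\to0. \tag{3}$$

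**Definition 1.** The method *solves* a problem if $\operatorname{dist}(x^k,X^*)\to0$ with probability 1 for every $x^0$. The *length* of a set $I$ of iterations is $\rho(I)=\sum_{k\in I}\rho_k$.

Define $m(I)$ and $l(I)$ analogously, and put
$$t_k=\sum_{i<k}\rho_i,\qquad \Lambda_j(\delta)=\{k:\ j\delta\le t_k<(j+1)\delta\},\qquad B_r=\{k:\ 2^{2^r}\le k<2^{2^{r+1}}\}.$$
Three conditions will be used:
$$\sum_j\big(e^{-m(\Lambda_j(\delta))}+e^{-l(\Lambda_j(\delta))}\big)<\infty\quad\text{for every }\delta>0; \tag{4}$$
$$\sum\rho_k\tau_k=\infty,\qquad\sum\rho_k(C\rho_k-\tau_k)^+<\infty\quad\text{for every }C>0; \tag{5}$$
$$\sum_r\Big(\sum_{k\in B_r}\rho_k\tau_k\Big)^{1/2}=\infty. \tag{6}$$

**Lemma 1.** *The hypotheses of [1, Theorem 1] imply (4) and (5).*

*Proof.* They include $\sum\rho_k\tau_k=\infty$ and $\tau_k/\rho_k\to\infty$, which give (5). They also provide numbers $r_k\to0$ with $\sum e^{-s_k}<\infty$, where $s_k$ is the largest $s$ with $\rho_{k-s}+\dots+\rho_k<r_k$, or $0$ if there is none. If $j$ is large and $k=\max\Lambda_j(\delta)$, then $\Lambda_j(\delta)$ has at least $s_k$ elements. This gives (4). $\square$

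Let $L$ bound the Lipschitz constants and subgradient norms of all $f(\cdot,y)$ and $\varphi(\cdot,y)$ on $X$. For a constraint step and $z\in X$ with $\varphi(z,y_\varphi^k)\le\varphi_k$, the subgradient inequality gives
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\tfrac2L\rho_k\big(\varphi_k-\varphi(z,y_\varphi^k)\big)+\rho_k^2. \tag{7}$$
By (A2), $\varphi_{k+1}\ge\varphi_k-L\rho_k$. Hence a probe $y$ drawn at iteration $i\le k$ satisfies
$$\varphi_k\ge\varphi(x^k,y)-2L(t_k-t_i), \tag{8}$$
and the same holds for $f$.

**Lemma 2.** *Under (4), with probability 1,*
$$F(x^k)-f_k\to0,\qquad\Phi(x^k)-\varphi_k\to0. \tag{9}$$

*Proof.* Fix $\delta>0$. Cover $Y_\varphi$ by finitely many nonempty open sets on which every $\varphi(x,\cdot)$, $x\in X$, oscillates by at most $\delta$. Each has probability at least $1/N$ for some integer $N$. The probes of $\Lambda_j(\delta)$ miss a given set with probability at most
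$$e^{-l(\Lambda_j(\delta))/N}\le\sum_{jN\le i<(j+1)N}e^{-l(\Lambda_i(\delta/N))}.$$
By the Borel–Cantelli lemma, every late $\Lambda_j(\delta)$ supplies a probe in every set. For $k\in\Lambda_{j+1}(\delta)$, (8) then gives $\varphi_k\ge\Phi(x^k)-\delta-4L\delta$. Let $\delta\to0$ along a sequence. The proof for $f$ is identical. $\square$

The next lemma is deterministic. Its last part is the level-crossing argument of Nurminskii [4].

**Lemma 3.** *Let a trajectory of an admissible problem satisfy (9), and let its objective steps have infinite length. Suppose that the points $z\in K$ with*
$$\sum\rho_k\big(L\rho_k-\tau_k+\Phi(z)\big)^+<\infty \tag{10}$$
*are dense in $K$. Then $\operatorname{dist}(x^k,X^*)\to0$.*

*Proof.* By (7), for a constraint step and $z\in K$,
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\frac{\rho_k}L\big(\tau_k-\Phi(z)\big)+\frac{\rho_k}L\big(L\rho_k-\tau_k+\Phi(z)\big)^+. \tag{11}$$

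*Stage 1. Cluster points are feasible.* Given $\varepsilon>0$, there is $c>0$ with $\Phi\ge2c$ at all points of $X$ at distance at least $\varepsilon$ from $K$. By (9) and (7), a late step from such a point is a constraint step and reduces $\operatorname{dist}^2(\cdot,K)$ by at least $c\rho_k/L$. Since $\sum\rho_k=\infty$ and $\rho_k\to0$, we get $\limsup\operatorname{dist}(x^k,K)\le\varepsilon$.

*Stage 2. Descent near a point $\bar x\in K\setminus X^*$.* The function $F+\frac\mu2\|\cdot-\bar x\|^2$ is convex, and $\bar x$ does not minimize it on $K$. So there is $c>0$ such that, for every small $\varepsilon$, some $z\in K$ satisfies (10) and
$$\|z-\bar x\|<\varepsilon,\qquad F(z)<F(\bar x)-3c\varepsilon .$$
Take $4\mu\varepsilon<c$. A late objective step with $\|x^k-z\|\le2\varepsilon$ and $F(x^k)\ge F(\bar x)-c\varepsilon$ has
$$(g^k,x^k-z)\ge f_k-F(z)-2\mu\varepsilon^2\ge c\varepsilon .$$
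It therefore reduces $\|x^k-z\|^2$ by at least $c\varepsilon\rho_k/L$. These steps have infinite length, while the increases allowed by (11) are summable. Consequently, if $n$ is large and $x^n$ is close to $\bar x$, there is $k>n$ with
$$F(x^k)<F(\bar x)-c\varepsilon,\qquad\|x^i-\bar x\|\le3\varepsilon\quad(n\le i\le k). \tag{12}$$

*Stage 3. The values converge.* Otherwise choose $\liminf F(x^k)<a<a'<\limsup F(x^k)$ with $a\notin F(X^*)$. There are arbitrarily late intervals $[n,n']$ on which $F(x^k)\ge a$, with $F(x^{n-1})<a$ and $F(x^{n'})>a'$. A cluster point $\bar x$ of these $x^n$ has $F(\bar x)=a$, so $\bar x\notin X^*$. Apply (12) with $3L\varepsilon<a'-a$. Then $k<n'$ and $F(x^k)<a$, a contradiction.

Thus $F(x^k)$ converges, and (12) excludes cluster points outside $X^*$. $\square$

The switching rule is due to Polyak [2], and storing the best probe to Ermoliev and Gaivoronski [3]. Godonoaga and Balan [1] combined the two. Later work gives complexity bounds for switching methods with sampled constraints [5] and with weakly convex data [6, 7]. Those bounds concern averaged or specially selected points and do not characterize the convergent parameter sequences. Condition (4) is a counterpart of the sufficient condition $\sum e^{-c/\rho_k}<\infty$ of stochastic approximation [8].

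The closest predecessor of (6) is the work of Siegel and Wojtowytsch [9]. They used finite length of trajectories to show that, in finite dimension, the excess value along a convex gradient flow obeys a stronger restriction than integrability. We borrow this idea. Many deterministic methods generate self-contracted sequences, which have finite length [10]. Our iterates need not be self-contracted, since the method forgets constraints. The blocks $B_r$ measure how long it takes to recover them. We know of no earlier necessary and sufficient condition on the tolerances of this method.

By Lemma 1, part (c) of the first theorem contains the theorem of [1].

**Theorem 1.** *Assume (3).*

*(a) If (4) fails, the method fails to solve some convex problem with a Slater point.*

*(b) If (4) holds, it solves every admissible problem with a Slater point.*

*(c) If (4) and (5) hold, it solves every admissible problem.*

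*Proof.* In (b) the Slater points satisfy (10) and are dense in $K$. In (c) every point of $K$ satisfies (10). In both cases these points have $\sum\rho_k(\tau_k-\Phi(z))=\infty$. An objective step increases $\|x^k-z\|^2$ by $O(\rho_k)$. If the objective steps had finite length, (11) would make $\|x^k-z\|^2$ negative. So Lemmas 2 and 3 apply.

For (a), suppose that (4) fails for some $\delta$. If the series with $m$ diverges, take $X=[-1,1]$, $f=yx$ with $y=\pm1$, and $\varphi\equiv-1$. If the series with $l$ diverges, take $X=[-1,1]^2$, $f=-x_1-x_2$, and $\varphi=x_y$ with $y\in\{1,2\}$. Let the two values of $y$ be equally likely. In both cases $X^*=\{0\}$.

By the second Borel–Cantelli lemma, with probability 1 infinitely many $\Lambda_j(\delta)$ supply only the probe $y=1$. In each of them the stored probe changes at most once, so for large $j$ it is constant on an interval of length at least $\delta/3$. On that interval the method uses one fixed direction, or two fixed linearly independent directions. If $x^k\to0$, the projection is eventually inactive, and the displacement over each such interval is bounded away from zero. This is impossible. $\square$

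Without a Slater point, the exact condition on the tolerances is as follows.

**Theorem 2.** *Let $\rho_k\asymp(k+1)^{-\alpha}$ with $1/2<\alpha\le1$. Let $\tau_k\to0$ be nonincreasing and let $l_k$ be bounded. The following are equivalent:*

*(i) the method solves every admissible problem;*

*(ii) it solves every convex problem in $E^4$;*

*(iii) condition (6) holds.*

*Proof.* Clearly (i) implies (ii). Stages 1–3 prove that (iii) implies (i), and Stages 4–6 that (ii) implies (iii). The letter $C$ denotes constants that may change from line to line.

We use the following theorem of Stepanov and Teplitskaya [11, Theorem 3.1]: *if a bounded sequence $A_j$ in a finite-dimensional normed space is self-contracted, that is, $\|A_{j+1}-A_i\|\le\|A_j-A_i\|$ for all $j<i$, then $\sum\|A_{j+1}-A_j\|<\infty$.*

**Stage 1. Forgotten probes are recovered.** Put $\nu=8(m+3)$. We show that, with probability 1, for all large $n$,
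$$\varphi(x^k,y)\le\varphi_k+1/n\quad\text{for all }k\ge n^\nu\text{ and all }y\text{ drawn before iteration }n. \tag{13}$$

Take a $1/(4Ln)$-net of $X$ with at most $Cn^m$ points, and put $p=n^{-m-3}$. For each net point $z$ choose $q(z)$ with
$$P_\varphi\{\varphi(z,\cdot)>q(z)\}\le p\le P_\varphi\{\varphi(z,\cdot)\ge q(z)\}.$$
Except with probability $O(n^{-2})$, all probes $y$ drawn before iteration $n$ satisfy $\varphi(z,y)\le q(z)$ at all net points.

For $k\ge n^\nu$ we have $pk^{1/4}\ge k^{1/8}$. So, except with probability $Cn^m\sum_{k\ge n^\nu}e^{-k^{1/8}}$, for all such $k$ and all net points $z$ some iteration in $(k-k^{1/4},k]$ supplies a probe $y'$ with $\varphi(z,y')\ge q(z)$.

Both exceptional probabilities are summable in $n$. Outside the exceptional events, take $z$ nearest to $x^k$. By (8),
$$\varphi(x^k,y)\le\varphi(x^k,y')+\frac1{2n}\le\varphi_k+Ck^{1/4-\alpha}+\frac1{2n},$$
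which gives (13).

**Stage 2. A self-contracted sequence.** Assume (6); then all $\tau_k$ are positive. Condition (4) holds because $|\Lambda_j(\delta)|\ge j^\alpha/C$ for large $j$. Condition (10) holds on $K$ because $\sum\rho_k^2<\infty$. By Lemmas 2 and 3, it suffices to exclude a trajectory that satisfies (13) and whose objective steps have finite length.

For such a trajectory put $\lambda_k=\max(\tau_k,\varphi_k)$. Inequality (7) with $z\in K$ gives $\sum\rho_k\lambda_k<\infty$, so $\liminf\lambda_k=0$. Starting from a large $k_0$, define
$$\theta_j=\min_{k\le k_j}\lambda_k,\qquad n_j=\max\big(k_j,\lceil4/\tau_{k_j}\rceil\big),\qquad k_{j+1}=\min\{k\ge n_j^\nu:\ \lambda_k\le\theta_j/4\}.$$
Then $\tau_{k_j}\le\theta_j\le4^{-j}\theta_0$ and $k_{j+1}\ge k_j^2$. Put $z_j=x^{k_j}$, and call $[k_j,k_{j+1})$ *phase* $j$.

Let $k$ be a constraint step of phase $j$, and let $i\ge j+2$. Since $k<k_{i-1}$, (13) with $n=n_{i-1}$ gives
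$$\varphi(z_i,y_\varphi^k)\le\lambda_{k_i}+1/n_{i-1}\le\theta_{i-1}/2\le\lambda_k/2 .$$
By (7),
$$\|x^{k+1}-z_i\|^2\le\|x^k-z_i\|^2-\rho_k\lambda_k/L+\rho_k^2 .$$
Let a prime denote summation over constraint steps. The quantity
$$\Big(\|x^k-z_i\|^2+\frac1L{\sum_{k_j\le q<k}}'\rho_q\lambda_q+\sum_{k\le q<k_{j+1}}\rho_q^2\Big)^{1/2}$$
therefore does not increase at a constraint step of phase $j$. At an objective step it increases by at most $\rho_k$.

Let $Q_j=\sum'\rho_k\lambda_k$ over phase $j$. Let $\varepsilon_j$ be the length of the objective steps of this phase plus $(\sum_{k\ge k_j}\rho_k^2)^{1/2}$. Then $\sum\varepsilon_j<\infty$, and
$$\big(\|z_{j+1}-z_i\|^2+Q_j/L\big)^{1/2}\le\|z_j-z_i\|+\varepsilon_j\qquad(i\ge j+2). \tag{14}$$
Hence the points $A_j=(z_j,\sum_{i\ge j}\varepsilon_i)$ are self-contracted for the norm $\|(z,\sigma)\|=\|z\|+|\sigma|$. It follows that $\sum\|z_{j+1}-z_j\|<\infty$. Taking $i=j+2$ in (14) gives $\sum\sqrt{Q_j}<\infty$.

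The sum $P_j$ of $\rho_k\lambda_k$ over all of phase $j$ is at most $Q_j+\varepsilon_j\tau_{k_j}$. Thus $\sum\sqrt{P_j}<\infty$.

**Stage 3. From phases to blocks.** The set function
$$N(I)=\sum_r\Big(\sum_{k\in I\cap B_r}\rho_k\tau_k\Big)^{1/2}$$
is subadditive. The length $\rho(B_r)$ has order $2^r$ if $\alpha=1$, and order $2^{(1-\alpha)2^{r+1}}$ otherwise. So every interval $I$ within phase $j$ satisfies $N(I)\le C(\tau_{k_j}\rho(I))^{1/2}$. Split the phase into three intervals.

1. The interval $[k_j,n_j)$ is empty or has length at most $C\tau_{k_j}^{-1/2}$. It contributes at most $C\tau_{k_j}^{1/4}$.
2. The interval $[n_j,n_j^\nu)$ meets boundedly many blocks. It contributes at most $C\sqrt{P_j}$.
3. On $[n_j^\nu,k_{j+1})$ we have $\lambda_k>\tau_{k_j}/4$. This interval also contributes at most $C\sqrt{P_j}$.

These bounds are summable in $j$, contrary to (6). This proves (i).

**Stage 4. Scales of the counterexample, and the case $\alpha=1$.** Suppose that (6) fails. For large $j$ put
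$$I_j=\{k:\ 2^j\le t_k<2^{j+1}\},\qquad v_j=\max_{k\in I_j}\tau_k+2^{-j}j^{-4}.$$
Monotonicity of $\tau_k$ gives $2^jv_j\le4\sum_{k\in I_{j-1}}\rho_k\tau_k+j^{-4}$.

If $\alpha=1$, put $j_r=r$. Otherwise put
$$\beta=\frac\alpha{1-\alpha}>1,\qquad\gamma=\frac1{\beta+3},\qquad j_r=\lfloor(1+\gamma)^r\rfloor .$$
For large $r$ define the *group* $G_r=[j_r,j_{r+1})$ and $S_r=\sum_{j\in G_r}2^jv_j$. Each set $\bigcup_{j\in G_r}I_{j-1}$ meets boundedly many blocks, and each block meets boundedly many of these sets. Therefore $\sum\sqrt{S_r}<\infty$.

We shall fix a large $M$ and then a large $r_0$. Constants $C$ do not depend on either. Put
$$R_r=M\sum_i2^{-|i-r|}\sqrt{S_i},\qquad e_r=\sum_{i\ge r}(18R_i+2R_{i+1}),\qquad U_r(u)=\frac{u-e_r}{R_r}.$$
Then $\sum R_r<\infty$, $R_r\ge M\sqrt{S_r}$ and $\frac12\le R_{r+1}/R_r\le2$. Also $U_r(0)<-18$ and
$$U_{r+1}=2+(U_r+18)R_r/R_{r+1}. \tag{15}$$

Let $k^*=\min I_{j_{r_0+1}}$, $W=1+t_{k^*}$ and $u^0=e_{r_0}+R_{r_0}$. Write $x=(u,s,x_3,x_4)$ and take
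$$X=[0,u^0]\times[0,1]\times[0,W]\times[0,1],\qquad x^0=(u^0,0,W,0),\qquad f=x_3 .$$
The constraints defined below vanish at the origin, so $X^*\subset\{x_3=0\}$. Their subgradients have the form $(g_u,g_s,0,1)$, with $g_u\ge0$ and norm at most 2. Thus $x_4$ stays zero and $u$ never increases. Before projection, a constraint step changes $(u,s)$ by $-\rho_k(g_u,g_s)$ times a factor in $[\frac12,1]$.

It suffices to show that, with positive probability, no objective step occurs from $k^*$ on. In that event $x_3\ge1$ forever.

For $\alpha=1$ take the single constraint
$$\varphi=x_4+\sum_{r\ge r_0}v_r(U_r+18)^+ .$$
When $U_r<2$, (15) gives $g_u\le\sum_{i\ge r}v_i/R_i\le2^{-r}R_r/M^2$. Then $U_r$ falls by at most $\rho_k2^{-r}/M^2$ per step, and $U_{r+1}$ by at most twice that. By induction, the first iterate with $U_r<2$ has $U_r\ge1$. Hence $U_r\ge1-2/M^2\ge0$ throughout $I_r$. There $\varphi_k\ge18v_r>\tau_k$, as required.

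**Stage 5. The constraint for $\alpha<1$.** We arrange that a probe with a large value steers $s$ to a place where a more frequent probe replaces it. The estimator then stays above the tolerance, but low enough for $u$ to move slowly.

Put $b_r=v_{j_r}$. When $r$ is fixed, write $n=j_r$ and $\omega=4^{-r}$. For $j\in G_r$, $r>r_0$, define
$$\Delta_j=\frac{2^jv_j}{S_r},\qquad a_j=2-\sum_{n\le i<j}\Delta_i\in(1,2],$$
$$D_j=v_jU_r+a_j|\omega s-v_j|,\qquad p_j=2^{-\beta n}\,2^{j-n}\,\frac{b_r}{v_j}.$$
The definitions give $\rho_k\asymp2^{-\beta j}$ on $I_j$, and
$$\begin{gathered}2^{-j}j^{-4}\le v_j\le C2^{-j},\qquad v_{j-1}-v_j\ge2^{-j}j^{-4},\qquad b_{r+1}\le b_r/8,\\ \omega^{-1},\ R_r^{-1},\ \Delta_j^{-1}\le n^C,\qquad2^{-\beta n}\le p_j\le n^C2^{-(\beta-2\gamma)n}.\end{gathered} \tag{16}$$
In particular $\sum p_j<1$.

Let $Y_\varphi$ consist of $0$ and the points $1/j$, $j\ge j_{r_0+1}$. Give the point $1/j$, called *probe* $j$, probability $p_j$, and give $0$ the remaining probability. Put
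$$\varphi(x,0)=x_4+\sum_{r\ge r_0}\Big[200\,b_{r+1}(U_r+18)^++(4^{-r}s-b_r)^+\Big],$$
$$\varphi(x,1/j)=\varphi(x,0)+D_j^+ .$$
The series converges and $D_j^+\to0$, both uniformly on bounded sets. So this is a convex problem of the form (1).

Consider two events, each required for all $r>r_0$ and all $J\in G_r$.

**(E1)** Probe $J$ is drawn in every interval of iterations that has length at least $n^3$ and begins in $I_n$ or later.

Such an interval beginning in $I_i$ contains at least $n^32^{\beta i}/C$ iterations. So, for given $J$, (E1) fails with probability at most
$$\sum_{i\ge n}C2^{(\beta+1)i}\exp\big(-n^32^{\beta(i-n)}/C\big).$$

Next put $h=\lceil6b_r/(\omega^2\min_{I_J}\rho_k)\rceil$. By (16), any $h+1$ iterations of $I_J$ have length at most 1, and
$$hp_J\le n^C2^{((\beta+2)\gamma-1)n}\le1 .$$
For $k\in I_J$ and $n\le i<J$, let $E_{ik}$ be the following event: probe $i$ is drawn at some $k'\in I_J$ with $0\le t_k-t_{k'}\le2n^3$, and probe $J$ is not drawn in $(k'+h,k]$. Put $Z_k=\sum_{n\le i<J}v_i\mathbf 1_{E_{ik}}$.

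**(E2)** $\sum_{k\in I_J}\rho_kZ_k\le C2^Jv_J$.

Summing over $k'$ gives $P(E_{ik})\le Cp_i(h+1/p_J)\le Cp_i/p_J$. Since $v_ip_i=2^{i-J}v_Jp_J$, we get $\mathsf EZ_k\le Cv_J$.

Moreover $Z_k\le nb_r$, and $Z_k,Z_q$ are independent when $|t_k-t_q|>2n^3$. So the sum in (E2) has variance at most $Cn^5b_r^22^J$. By Chebyshev's inequality, with a suitable $C$, (E2) fails for given $J$ with probability at most $n^C2^{(2\gamma-1)n}$.

All these bounds are summable over $r$ and $J$. For large $r_0$, (E1) and (E2) hold together with probability at least $1/2$. Assume from now on that they hold.

**Stage 6. The trajectory.** For $r>r_0$ let $T_r$ be the first $k\ge k^*$ with $U_{r-1}\le1$. We use the following induction hypothesis, for finite $T_r$:

> $T_r\ge\min I_n$; at $T_r$ we have $U_{r-1}\ge0$; and from $T_r$ on, $D_j<0$ for all probes in groups preceding $G_{r-1}$.

It holds for $r=r_0+1$. Indeed $g_u\le Cb_{r_0+1}/R_{r_0}$, so before $k^*$ the value $U_{r_0}$ falls from 1 by at most $CS_{r_0+1}/R_{r_0}^2\le C/M^2$.

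We show that the hypothesis excludes objective steps in $[T_r,T_{r+1})$ and passes to $r+1$. From $T_r$ on, $\rho_k\le C2^{-\beta n}$. By (16) this is negligible compared with $b_r$ and with $\Delta_jR_r$, $j\in G_r$.

*(a) The range $U_{r-1}\ge-17$.* Here $\varphi_k\ge200b_r>\tau_k$, so all steps are constraint steps. We may assume that the trajectory leaves this range. Since $g_u\le Cb_{r-1}/R_r$, (16) shows that crossing a unit interval of values of $U_{r-1}$ takes length at least $2^{n/2}$.

Suppose that $U_{r-1}<-2$ and $s>b_r/\omega$. Then no $D_j^+$ contributes negatively to $g_s$. For $j\in G_{r-1}$, a negative contribution would require $4\omega s\le v_j$, and then $D_j<0$. For $j\in G_i$ with $i\ge r$, we have $4^{-i}s>v_j$. Hence $g_s\ge\omega$.

It follows that, before $U_{r-1}$ reaches $-16$, the bound
$$s\le2b_r/\omega \tag{17}$$
is established, and it holds forever after. Once $U_{r-1}<-16$, (17) gives $D_j<0$ for all $j\in G_{r-1}$, permanently. By (E1), probe $n$ is drawn while $-17\le U_{r-1}<-16$.

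*(b) From that drawing until $T_{r+1}$.* Here $1<U_r<6$. Let $J_k$ be the largest $j\in G_r$ with $U_r\le a_j$ at iteration $k$, or $n$ if there is none. The sequence $J_k$ is nondecreasing. We claim that
$$\varphi_k>v_{J_k}. \tag{18}$$
If $v_{J_k}\le200b_{r+1}$, the term $\varphi(x,0)$ already gives this.

Otherwise let $n\le i\le J_k$. Then $D_i>\max(v_i,\omega s)$. For $j\in G_r$ with $j>J_k$, the triangle inequality and $a_j\le a_i$ give
$$D_j-D_i\le(v_i-v_j)(a_j-U_r)<0 .$$
For $j\in G_q$ with $q>r$, (15) gives $U_q+38\le44\cdot2^{q-r}$, whence
$$D_j\le88b_{r+1}+\omega s/2<D_i .$$
Earlier groups have $D_j<0$. So every probe in $[n,J_k]$ has a larger value than every other point of $Y_\varphi$. Since probe $n$ has been drawn, the stored probe remains in $[n,J_k]$ as long as $v_{J_k}>200b_{r+1}$. This proves (18).

In particular, $k$ is a constraint step whenever $k\in I_j$ with $j\ge J_k$.

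*(c) The speed of $u$.* We prove by induction on $J\in G_r$ that
$$U_r>a_J-\Delta_J\quad\text{for all }k\le\min I_{J+1}. \tag{19}$$
At $\min I_J$ we have $U_r>a_J$; for $J=n$ this follows from the hypothesis on $T_r$. Let $\kappa$ be the first iteration of $I_J$ with $U_r\le a_J-\Delta_J/3$. If there is none, (19) holds. At $\kappa$ we have $U_r>a_J-\Delta_J/2$.

Consider the iterations $k\ge\kappa$ of $I_J$ at which still $U_r>a_J-\Delta_J$. They have $J_k=J$, so they are constraint steps. If the stored probe is some $i\in[n,J)$, then $g_u\le(Cv_J+v_i)/R_r$. Otherwise $g_u\le Cv_J/R_r$.

While such an $i$ is stored,
$$g_s\ge\omega\ \text{ if }\omega s>v_i,\qquad g_s\le-\omega+\sum_{q>r}4^{-q}=-\tfrac23\omega\ \text{ if }\omega s<v_i .$$
So $s$ moves toward $v_i/\omega$ at a rate of at least $\omega/3$ per unit length. By (17), after $h$ steps it is, and remains, within $\max_{I_J}\rho_k$ of that point. Then, by (16) and $\beta>1$,
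$$D_J-D_i\ge(v_i-v_J)(a_J-U_r)-4\max_{I_J}\rho_k\ge\tfrac132^{-J}J^{-4}\Delta_J-C2^{-\beta J}>0 .$$
A drawing of probe $J$ now removes $i$.

Suppose that $i$ is stored at $k$, with $t_k>t_\kappa+2n^3$. Let $k'\ge\kappa$ be the earliest iteration from which it has been stored without interruption. Probe $J$ was not drawn in $(k'+h,k]$, so (E1) gives $t_k-t_{k'}\le2n^3$. Thus $k'>\kappa$, and $i$ was drawn at $k'$. Hence $E_{ik}$ occurs and $v_i\le Z_k$.

By (E2), the total decrease of $U_r$ over the iterations considered is at most
$$\frac{C2^Jv_J+3n^3b_r}{R_r^2}\le\frac{C\Delta_J}{M^2}<\frac{\Delta_J}2 .$$
This proves (19).

By (19), $J_k\le j$ for $k\in I_j$, $j\ge n$. So (a) and (b) exclude objective steps in $[T_r,T_{r+1})$. For the last $J$ in $G_r$ we have $a_J-\Delta_J=1$, and therefore $T_{r+1}\ge\min I_{j_{r+1}}$. The other two parts of the induction hypothesis follow from the smallness of the steps and from (a).

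Since $T_r\to\infty$, no objective step occurs from $k^*$ on. Thus (ii) fails, and the proof is complete. $\square$

**Remark 1.** In the setting of Theorem 2 let, for large $k$,
$$\tau_k=\frac{k^{\alpha-1}}{\ln k\,(\ln\ln k)^a}.$$
The sum of $\rho_k\tau_k$ over $B_r$ has order $r^{-a}$. The theorem of [1] covers $a\le1$. Theorem 2 shows that the method solves all admissible problems exactly when $a\le2$.

**Remark 2.** For steps of order $k^{-\alpha}$ with $0<\alpha\le1/2$, condition (4) holds, and $\tau_k/\rho_k\to\infty$ already implies (5). Theorem 1(c) then applies. For these steps, and for nonmonotone tolerances, we do not claim a necessary condition on $\tau_k$.
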